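# Optimal hyperexponential rates in feedback stabilization of critical diffusion systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fastest decay attainable by continuous static feedback is studied for linear plants in Hilbert spaces. For a quasi-contractive semigroup with a bounded input operator, an implicit Lyapunov function converts open-loop decay estimates into such a feedback. As a result, hyperexponential and rapid stabilizability coincide for these plants. The method is applied to the equation $\dot x=-F(\sqrt{-\Delta})x+1_\omega u$ on a compact connected manifold with a nonempty, non-dense, open control region $\omega$. If $F(k)=k\ln k\cdots\ln_{r-1}k$ at high frequencies, the plant is hyperexponentially stabilizable with degree $r$ but not with degree $r+1$. The leading rate parameter is at most $\pi/(2d_\omega)$, where $d_\omega$ is the largest distance to $\omega$. This bound is proved to be exact in dimension one, for symmetric regions in balls, spheres and warped products, and for flat tori with finitely many centrally symmetric convex uncontrolled holes.

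## I. Introduction

Hyperexponential stability fills the gap between exponential and finite-time convergence. It is graded by a degree $r$, which counts the nested exponentials in the decay estimate [2]. Zimenko, Efimov and Polyakov [1] gave implicit Lyapunov function (ILF) conditions for every degree and designed a control of degree one for a chain of integrators. They point out that the notion matters most for models in which finite-time stabilization is not available.

For a controllable finite-dimensional linear plant the degree is only a design choice, because finite-time stabilization is possible [3]. This raises three questions. Which plants can be stabilized hyperexponentially? Can a plant impose a largest degree? If it does, what is the best rate within that degree?

Diffusion equations are a natural setting for these questions. The equation $\dot x=-(-\Delta)^sx+1_\omega u$ is null controllable for $s>1/2$ [4], [5]. On the circle this fails for $s\le1/2$ [6], [7], and the states that can still be steered to zero at $s=1/2$ are studied in [8]. Equations of this kind nevertheless admit every exponential rate [9], [10]. Work on quantitative rapid stabilization [11], [12] bounds the overshoot caused by a prescribed exponential rate. To the best of my knowledge, an exact hyperexponential rate has not been determined for such a plant.

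Two results are obtained here. The first concerns quasi-contractive semigroups with bounded input operators. Any open-loop decay envelope that is at least exponential, and is attainable in the sense of Definition 3, is realized by a continuous static feedback (Theorem 1).

The second and main result (Theorem 5) concerns the plants
$$\dot x=-F(\sqrt{-\Delta})x+1_\omega u$$
on compact manifolds, where $\omega$ is open and not dense, and $F$ is an analytic symbol of nearly linear growth with $\int^\infty dk/F(k)=\infty$ (Assumption 1). Let $\Theta'=F(\Theta)$. A continuous static feedback gives the decay $e^{-\Theta(ct)}$ for small $c>0$, while no bounded controls give it for
$$c>\frac{\pi}{2d_\omega},\qquad d_\omega=\max_y\operatorname{dist}(y,\omega).$$
In the geometries listed in Proposition 1, every $c<\pi/(2d_\omega)$ is attained. For the half-heat equation in these geometries, the threshold is therefore $\exp(-e^{\pi t/(2d_\omega)})$. Logarithmic corrections of $F$ produce each higher degree, with the same constant. The exact constant for an arbitrary region is not determined.

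Several known ideas are used. The feedback combines the ILF method [13], [3] with extremal aiming [14] and Artstein's partition of unity [15]. The obstruction is modeled on the Mittag-Leffler function and is transferred to manifolds by finite propagation speed, as in [16]. Its constant also appears in Phragmén–Lindelöf theorems for strips and circular cylinders [17]. The optimal controls come from transmutation of the wave equation [18], [19], combined with observability estimates of the type studied in [20]. For the cost of fast controls of the heat equation, $d_\omega$ gives a lower bound [18] but does not determine the answer, even on a sphere or a disk [21]. In the present problem the two bounds agree on spheres and disks with rotation-invariant control regions.

Section II contains notation and auxiliary facts, and Section III contains the definitions. The results are stated and proved in Section IV. Section V lists the questions that remain open.

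## II. Preliminaries

### A. Notation

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the inner product of a Hilbert space;
- $\ln_r$ and $\exp_r$ are the $r$-fold iterates of $\ln$ and $\exp$, and $s_+=\max\{s,0\}$;
- $C$ is a positive constant that may change from line to line;
- $M$ is a smooth compact connected Riemannian manifold of dimension $n\ge1$, with or without boundary;
- $D=\sqrt{-\Delta}$ on $L^2(M)$, with the Dirichlet condition if $\partial M\neq\emptyset$. Its eigenvalues are called frequencies, and $\mathcal E$ is the set of finite linear combinations of its eigenfunctions;
- $\omega\subset M$ is open, nonempty and not dense, $1_\omega$ is multiplication by its indicator, and $d_\omega=\max_{y\in M}\operatorname{dist}(y,\omega)>0$.

### B. Linear systems and regular feedbacks

Let $X$ and $U$ be real Hilbert spaces. The general plant is
$$\dot x=Ax+Bu,\qquad x(0)=x_0,\tag{1}$$
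where $B:U\to X$ is bounded and $A$ generates a strongly continuous semigroup $S(t)$. The semigroup is assumed quasi-contractive: $\|S(t)\|\le e^{\nu t}$ for some $\nu\ge0$. All solutions are mild solutions.

A feedback $K:X\to U$ is called *regular* if:

- it is continuous, bounded on bounded sets and locally Lipschitz on $X\setminus\{0\}$, with $K(0)=0$;
- the closed loop has exactly one solution on $[0,\infty)$ for each $x_0$.

System (1) is *rapidly stabilizable* if for each $\mu>0$ some bounded linear feedback gives $\|x(t)\|\le C_\mu e^{-\mu t}\|x_0\|$.

**Lemma 1 [10, Theorem 1.1]** *System (1) is rapidly stabilizable if and only if for each $j\in\mathbb N$ there are $T_j,N_j>0$ such that*
$$\|S(T_j)^*p\|\le N_j\|B^*S(\cdot)^*p\|_{L^2(0,T_j;U)}+e^{-jT_j}\|p\|\qquad\forall p\in X.$$

### C. Properties of the Laplacian

**Lemma 2 [22], [23]** *There is $a_0>0$ such that*
$$\|y\|^2\le e^{a_0R}\|1_\omega y\|^2\tag{2}$$
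*for all $R\ge1$ and all $y\in\mathcal E$ with frequencies at most $R$.*

Two classical facts are also needed. The number of frequencies below $R$ grows polynomially in $R$. Waves have unit speed, so $1_\omega\cos(\xi D)f=0$ whenever $|\xi|<\operatorname{dist}(\operatorname{supp}f,\omega)$.

## III. Hyperexponential stabilizability definitions

A *rate function* is a continuous, increasing, convex function $\theta:[0,\infty)\to\mathbb R$ with $\theta(t)/t\to\infty$.

**Definition 1** *System (1) is stabilizable with rate function $\theta$ if some regular feedback makes the origin Lyapunov stable and, for each $R>0$, gives*
$$\|x(t)\|\le C_Re^{-\theta(t)}\qquad\text{for all } t\ge0,\ \|x_0\|\le R.$$
*It is hyperexponentially stabilizable if one regular feedback has these properties with $\mu t$ in place of $\theta(t)$, for every $\mu>0$.*

For $\alpha=(\alpha_0,\dots,\alpha_r)$ with positive entries, the nested exponentials of [2], [1] are
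$$\rho_{0,\alpha}(t)=\alpha_0t,\qquad \rho_{i,\alpha}(t)=\alpha_i\big(e^{\rho_{i-1,\alpha}(t)}-1\big),\quad i=1,\dots,r.$$

**Definition 2** *System (1) is hyperexponentially stabilizable with degree $r\ge1$ and rate $\alpha$ if it is stabilizable with rate function $\rho_{r,\alpha}$.*

Since $\ln\rho_{i,\alpha}=\rho_{i-1,\alpha}+O(1)$, induction gives
$$\ln_r\rho_{r,\alpha}(t)=\alpha_0t+O(1),\qquad t\to\infty.\tag{3}$$
Thus $\alpha_0$ is the leading parameter within a given degree.

An *envelope* is a continuous function $\psi:\mathbb R\to(0,\infty)$ such that $e^t\psi(t)$ is nonincreasing. For $s\in\mathbb R$, let $E_s$ be the set of initial states for which some open-loop control gives
$$\max\{\|x(t)\|,\|u(t)\|\}\le\psi(s+t),\qquad t\ge0.\tag{4}$$

**Definition 3** *An envelope is attainable if every $E_s$ is a neighborhood of the origin.*

## IV. Hyperexponential stabilization with optimal rates

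### A. ILF method for a prescribed envelope

The first theorem shows that static feedback loses nothing against open-loop control. Its implicit Lyapunov function is $V=e^{-\sigma}$.

**Theorem 1** *An envelope $\psi$ is attainable for (1) if and only if there are a regular feedback $K$ and a function $\sigma:X\setminus\{0\}\to\mathbb R$ such that $\sigma$ is bounded below on bounded sets, $\sigma(x)\to\infty$ as $x\to0$, and the closed loop satisfies*
$$\max\{\|x(t)\|,\|K(x(t))\|\}\le\psi(\sigma(x_0)+t),\qquad t\ge0,\ x_0\ne0.\tag{5}$$
*The origin of this closed loop is Lyapunov stable.*

*Proof.* Attainability and Lyapunov stability follow directly from (5). Suppose now that $\psi$ is attainable.

*Step 1: a family of convex sets.* The sets $E_s$ are convex, symmetric and decreasing in $s$. Let $\varrho(s)>0$ be the supremum of the radii of balls about $0$ contained in $E_s$. The support function $h_s(p)=\sup_{x\in E_s}\langle p,x\rangle$ satisfies
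$$\varrho(s)\|p\|\le h_s(p)\le\psi(s)\|p\|.$$
By linearity $e^{-s}E_0\subset E_s$ for $s\le0$, so $\varrho(s)\ge e^{-s}\varrho(0)$ for such $s$.

A trajectory satisfying (4) has $x(t)\in E_{s+t}$. The variation of constants formula therefore gives
$$h_s(S(t)^*p)\le h_{s+t}(p)+\psi(s)b_t(p),\qquad b_t(p)=\int_0^t\|B^*S(q)^*p\|\,dq.$$
Put
$$m(s)=2+\tfrac2\pi\arctan s,\qquad H_s(p)=\int_s^\infty m(q)h_q(p)\,dq.$$
Since $\int_s^\infty\psi\le\psi(s)$, we have $\varrho(s+1)\|p\|\le H_s(p)\le3\psi(s)\|p\|$. Hence $H_s$ is the support function of a closed convex set $\mathcal C_s$, which lies between the balls of radii $\varrho(s+1)$ and $3\psi(s)$.

Integrating the inequality for $h_s$ yields
$$H_s(S(t)^*p)\le\int_{s+t}^\infty m(q-t)h_q(p)\,dq+3\psi(s)b_t(p).$$
For $0\le t\le1$, bound $m(q)-m(q-t)$ from below on $[s+1,s+2]$ and use its nonnegativity elsewhere. This gives
$$H_s(S(t)^*p)\le H_{s+t}(p)-t\eta(s)\|p\|+3\psi(s)b_t(p),\tag{6}$$
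where $\eta(s)=\varrho(s+2)\min_{[s,s+2]}m'$.

Both $\eta$ and $\psi$ are bounded away from zero on each half-line $(-\infty,s]$. So there is a positive, continuous, nonincreasing function $\beta\le\min\{\eta,\psi\}$. The function
$$\varepsilon(s)=\frac1{4(\nu+2)}\int_s^\infty\frac{\beta(q)}{1+q^2}\,dq$$
then satisfies
$$0<\varepsilon\le\psi,\qquad\varepsilon'<0,\qquad(\nu+1)\varepsilon+|\varepsilon'|<\eta.\tag{7}$$

*Step 2: the ILF and the feedback.* The function
$$\operatorname{dist}(x,\mathcal C_s)=\max_{\|p\|\le1}\big(\langle p,x\rangle-H_s(p)\big)$$
is continuous in $(s,x)$ and nondecreasing in $s$. It vanishes for very negative $s$ and tends to $\|x\|$ as $s\to\infty$. For $x\ne0$, the equation
$$Q(s,x):=\operatorname{dist}(x,\mathcal C_s)-\varepsilon(s)=0$$
thus has a unique root $s=\sigma(x)$, which is continuous in $x$. We have $\|x\|\le4\psi(\sigma(x))$, and $\sigma(x)>s$ whenever $0<\|x\|\le\varrho(s+1)$. Hence $\sigma$ is bounded below on bounded sets and tends to infinity at the origin.

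For $x\notin\mathcal C_s$, the maximum above is attained at the unit vector $\mathbf n(s,x)$ that points from the projection of $x$ on $\mathcal C_s$ to $x$. Every unit vector $p$ satisfies
$$\langle p,x\rangle-H_s(p)\le\operatorname{dist}(x,\mathcal C_s)\big(1-\tfrac12\|p-\mathbf n(s,x)\|^2\big).$$
The left side is continuous in $(s,x)$, uniformly in $p$. It follows that $\mathbf n(s,x)$ is continuous.

With $s=\sigma(x)$ and $\mathbf n=\mathbf n(s,x)$, require
$$\|K(x)\|<4\psi(s),\qquad\langle B^*\mathbf n,K(x)\rangle<-3\psi(s)\|B^*\mathbf n\|+\varepsilon(s).\tag{8}$$
At a given $x\neq0$, these conditions hold for the vector $-3\psi(s)B^*\mathbf n/\|B^*\mathbf n\|$, or for $0$ if $B^*\mathbf n=0$. By continuity, the same vector works in a neighborhood of $x$. The conditions are convex in $K(x)$, and every open cover of a metric space has a subordinate locally Lipschitz partition of unity. Thus (8) has a locally Lipschitz solution on $X\setminus\{0\}$. With $K(0)=0$, it is continuous and bounded on bounded sets.

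*Step 3: the closed loop.* Let $x(\cdot)$ be the local solution from $x\ne0$. Put $s=\sigma(x)$ and $\mathbf n_t=\mathbf n(s+t,x(t))$. As $t\downarrow0$,
$$\mathbf n_t\to\mathbf n,\qquad x(t)=S(t)x+tBK(x)+o(t),\qquad b_t(\mathbf n_t)=t\|B^*\mathbf n\|+o(t).$$
Apply the inequality $\langle p,x\rangle\le H_s(p)+\varepsilon(s)\|p\|$ to $p=S(t)^*\mathbf n_t$. By (6)–(8),
$$\begin{aligned}\operatorname{dist}(x(t),\mathcal C_{s+t})&=\langle\mathbf n_t,x(t)\rangle-H_{s+t}(\mathbf n_t)\\&\le\varepsilon(s)+t\big((\nu+1)\varepsilon(s)-\eta(s)\big)+o(t)<\varepsilon(s+t)\end{aligned}$$
for small $t>0$. This means that $\sigma(x(t))>s+t$. The argument applies at every instant, so $\sigma(x(t))-t$ increases as long as $x(t)\ne0$. Consequently, the state and the control are bounded by $4\psi(\sigma(x_0)+t)$.

A mild solution with bounded control has a limit at any finite time. Hence the solution extends to $[0,\infty)$, by zero if it reaches the origin.

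No solution leaves the origin. Indeed, suppose $x(t_0)=0$ and $x\neq0$ on $(t_0,t_1]$. Then $\sigma(x(t))\le\sigma(x(t_1))$ on this interval, whereas $\sigma(x(t))\to\infty$ as $t\downarrow t_0$. So $K$ is regular.

Finally, $4\psi(t)\le\psi(t-\ln4)$. Replacing $\sigma$ by $\sigma-\ln4$ gives (5). ∎

**Corollary 1** *Let $\theta$ be a rate function. Suppose there is $C$ such that for each $x_0$ some control gives*
$$\max\{\|x(t)\|,\|u(t)\|\}\le Ce^{-\theta(t)}\|x_0\|,\qquad t\ge0.\tag{9}$$
*Then (1) is stabilizable with rate function $\theta(\kappa t)$ for every $\kappa\in(0,1)$.*

*Proof.* Take $\kappa'\in(\kappa,1)$, and choose $t_0$ so that the slope of $\theta$ exceeds $1/\kappa'$ on $[t_0,\infty)$. Define an envelope by $\psi(t)=e^{-\theta(\kappa't+t_0)}$ for $t\ge0$ and $\psi(t)=e^{-t}\psi(0)$ for $t<0$. For each fixed $s$ and all large $t$,
$$e^{-\theta(t)}\le\psi(s+t)\le e^{-\theta(\kappa t)}.$$
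The first inequality and (9) show that $\psi$ is attainable. The second inequality and Theorem 1 give the claim. ∎

**Corollary 2** *System (1) is hyperexponentially stabilizable if and only if it is rapidly stabilizable.*

*Proof.* Under a hyperexponentially stabilizing feedback, the controls starting from the unit ball are uniformly bounded. For each $j$ there is $T_j>0$ with $\|x(T_j)\|\le e^{-jT_j}$ for all $\|x_0\|\le1$. Pairing the variation of constants formula with $p$ and maximizing over $x_0$ gives the inequality of Lemma 1.

Conversely, let the linear feedback $K_j$ bound the state and the control by $C_je^{-2jt}\|x_0\|$, where $C_j\ge1$. Apply $K_j$ on $[t_j,t_{j+1})$, where
$$t_1=0,\qquad t_j\ge\max\{2t_{j-1}+1,\ \ln(C_1\cdots C_j)\}\quad(j\ge2).$$
For $j\ge2$, the state and the control on this interval are bounded by
$$C_1\cdots C_j\,e^{-2(j-1)(t-t_{j-1})}\|x_0\|\le e^{-(j-2)t}\|x_0\|.$$
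So for every $j$ they are bounded on $[0,\infty)$ by $N_je^{-jt}\|x_0\|$, and we may take $N_j\ge e^{j^2}$. Then (9) holds with the rate function $\theta(t)=\sup_j(jt-\ln N_j)$, and Corollary 1 applies. ∎

### B. Critical diffusion systems

From now on $X=U=L^2(M)$, and the plant is
$$\dot x=-F(D)x+1_\omega u.\tag{10}$$

**Assumption 1** *The function $F:[0,\infty)\to\mathbb R$ is continuous. For some $k_0>0$, its restriction to $[k_0,\infty)$ is positive and extends holomorphically, without zeros, to a neighborhood of $\Sigma=\{|z|\ge k_0,\ |\arg z|<3\pi/4\}$. Moreover,*
$$\frac{zF'(z)}{F(z)}\to1\quad\text{uniformly as }|z|\to\infty\text{ in }\Sigma,\qquad\int_{k_0}^\infty\frac{dk}{F(k)}=\infty.$$

Enlarge $k_0$ so that $|zF'/F-1|\le1/10$ on $\Sigma$. Since $F$ is bounded below, (10) has the form (1). It may be unstable without control. Put
$$\tau(z)=\int_{k_0}^z\frac{d\zeta}{F(\zeta)},\qquad\Theta=\tau^{-1}:[0,\infty)\to[k_0,\infty).$$
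Then $\Theta'=F(\Theta)$, so $\Theta(ct)$ is a rate function for every $c>0$.

**Lemma 3** *Let Assumption 1 hold.*

*(i) For $k_0\le k\le q$ one has $(q/k)^{1/2}\le F(q)/F(k)\le(q/k)^{3/2}$. Also, $F(k)\tau(k)/k\to\infty$. If $0<c<c'$ and $N>0$, then $N\Theta(ct)\le\Theta(c't)$ for all large $t$.*

*(ii) For some $\lambda_0>0$, the inverse of $F|_{[k_0,\infty)}$ extends to a holomorphic function $z=Z(\lambda)$ near the half-plane $\operatorname{Re}\lambda\ge\lambda_0$. On this half-plane $z\in\Sigma$, $|\arg z|<2$, $F(z)=\lambda$, and $\operatorname{Im}z$ has the sign of $\operatorname{Im}\lambda$. As $|\lambda|\to\infty$ there, $|\lambda|\sim F(|z|)$, $\arg z=\arg\lambda+o(1)$, and*
$$\operatorname{Re}\big(\lambda\tau(z)\big)=\tau(|z|)\operatorname{Re}\lambda-|\arg z|\,|\operatorname{Im}z|+o(|z|).\tag{11}$$

*Proof.* (i) The first claim follows by integrating $F'/F$. For fixed $N>1$,
$$\tau(k)-\tau(k/N)=(\ln N+o(1))\,k/F(k).$$
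Since $N$ is arbitrary, $F(k)\tau(k)/k\to\infty$. The same formula now gives $\tau(Nk)\sim\tau(k)$. Hence $\tau(N\Theta(ct))\sim ct$, which proves the last claim.

(ii) On the half-strip $\operatorname{Re}w>\ln k_0$, $|\operatorname{Im}w|<3\pi/4$, the function $f(w)=\ln F(e^w)$ satisfies $|f'-1|\le1/10$. It is therefore injective and preserves the sign of the imaginary part. For large real $w_1$, Rouché's theorem shows that the image of the disk $|w-w_1|<2$ contains the disk of radius $1.8>\pi/2$ about $f(w_1)$. So $Z(\lambda)=\exp f^{-1}(\ln\lambda)$ is well defined when $\lambda_0$ is large.

Write $z=Re^{i\phi}$. Integration along the arc from $R$ to $z$ gives
$$F(z)=F(R)e^{i\phi}(1+o(1)),\qquad\tau(z)=\tau(R)+(i\phi+o(1))\frac R{F(R)}.$$
Hence $\lambda\tau(z)=\lambda\tau(R)+i\phi z+o(R)$, and (11) follows. ∎

In particular, $|\lambda|\le C|z|^{3/2}$ on the half-plane. Below, $R_0=Z(\lambda_0)$.

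### C. An upper bound on the convergence rate

The next theorem does not restrict how the control is generated. It covers dynamic, time-varying and open-loop laws.

**Theorem 2** *Let Assumption 1 hold and let $c>\pi/(2d_\omega)$. For every sufficiently large $t$ there is $x_0$ with $\|x_0\|=1$ such that every control with $\int_0^t\|u(s)\|\,ds\le e^t$ gives*
$$\|x(t)\|\ge e^{-\Theta(ct)}.$$
*Moreover, the initial states for which a bounded control gives $\|x(t)\|=O(e^{-\Theta(ct)})$ for some $c>\pi/(2d_\omega)$ form a meagre subset of $L^2(M)$.*

*Proof.* Choose $d<d_\omega$ and $\kappa,\epsilon>0$ with
$$(1+\epsilon)/c<\kappa<2d/\pi.$$
Let $f$ be the indicator of a small ball at distance greater than $d$ from $\omega$. For $s\ge0$ put
$$g_s(z)=(z-R_0)^2e^{F(z)(s-\kappa\tau(z))},\qquad p(s)=\big(g_s1_{[R_0,\infty)}\big)(D)f.$$
Then $p'=F(D)p$. We show that $p$ grows faster than every exponential, while $1_\omega p$ grows at most exponentially.

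*Step 1: the size of $p$.* Let $k_s=\Theta(s/\kappa)$. Since $F$ increases on $[k_0,\infty)$, every $k\ge k_0$ satisfies
$$F(k)(s-\kappa\tau(k))=\kappa F(k)\int_k^{k_s}\frac{dq}{F(q)}\le\kappa(k_s-k).$$
Also, $f$ is discontinuous, so it has nonzero components at arbitrarily high frequencies. Therefore
$$\|p(s)\|\le Ce^{\kappa\Theta(s/\kappa)},\qquad e^{-Ns}\|p(s)\|\to\infty\quad\text{for every }N.\tag{12}$$

*Step 2: the size of $1_\omega p$.* As $g_s(R_0)=g_s'(R_0)=0$, two integrations by parts give
$$\hat g_s(\xi):=\int_{R_0}^\infty g_s(k)\cos(k\xi)\,dk=-\xi^{-2}\operatorname{Re}\int_{\lambda_0}^\infty g_s''(z)e^{iz\xi}Z'(\lambda)\,d\lambda,\qquad z=Z(\lambda).$$
By Assumption 1 and Cauchy's estimates, $F'$, $F''$, $1/F$, $1/F'$ and $\tau$ are polynomially bounded on the range of $Z$. Let $\xi\ge d$. In the quadrant $\operatorname{Re}\lambda\ge\lambda_0$, $\operatorname{Im}\lambda\ge0$, formula (11) bounds the last integrand by
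$$C(1+s)^2\exp\Big((s-\kappa\tau(|z|))\operatorname{Re}\lambda-(d-\kappa\arg z)\operatorname{Im}z+o(|z|)\Big).$$
Here $C$ and the term $o(|z|)$ do not depend on $s$ or $\xi$.

For large $|\lambda|$, the factor $d-\kappa\arg z$ exceeds a positive constant, because $\kappa\pi/2<d$. Fix $s$ and let $|\lambda|$ be large. If $\arg\lambda\le\pi/4$, the first term in the exponent is at most $-|z|$ by Lemma 3(i). Otherwise it is nonpositive and $\operatorname{Im}z\ge|z|/2$. Thus the integrand decays exponentially in $|z|$ throughout the quadrant, and the path can be turned to $\lambda_0+i[0,\infty)$.

On this ray the exponent is at most $\lambda_0s-\delta|z|+C$, with $\delta>0$ and $C$ independent of $s$. Hence
$$|\hat g_s(\xi)|\le C\xi^{-2}e^{(\lambda_0+1)s},\qquad\xi\ge d.$$
Fourier inversion gives
$$p(s)=\frac2\pi\int_0^\infty\hat g_s(\xi)\cos(\xi D)f\,d\xi.$$
By finite propagation speed, the part with $\xi\le d$ vanishes on $\omega$. Therefore
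$$\|1_\omega p(s)\|\le Ce^{(\lambda_0+1)s}.\tag{13}$$

*Step 3: duality.* Take $x_0=p(\epsilon t)/\|p(\epsilon t)\|$. Then
$$\langle x(t),p(t+\epsilon t)\rangle=\|p(\epsilon t)\|+\int_0^t\langle u(s),1_\omega p(s+\epsilon t)\rangle\,ds.$$
By (12) and (13), the right side is at least $1$ for large $t$, uniformly over the allowed controls. Using (12) and Lemma 3(i), we obtain for large $t$
$$\|x(t)\|\ge C^{-1}e^{-\kappa\Theta((1+\epsilon)t/\kappa)}\ge e^{-\Theta(ct)}.$$

For the last statement, let $c_j=\pi/(2d_\omega)+1/j$. Let $\mathcal Z_j$ be the set of states that admit a control with $\|u(t)\|\le j$ and $\|x(t)\|\le je^{-\Theta(c_jt)}$ for $t\geq0$. This set is convex and symmetric. It is closed by weak-star compactness of bounded sets of controls.

If $\mathcal Z_j$ had an interior point, it would contain a ball about $0$. After scaling, this contradicts the first statement with $c=c_{j+1}$, since $\Theta(c_jt)-\Theta(c_{j+1}t)\to\infty$. So $\bigcup_j\mathcal Z_j$ is meagre. ∎

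### D. Stabilization from an arbitrary region

The profile in Theorem 2 is attained in every geometry, with some positive constant. The proof is a continuous version of Xiang's frequency Lyapunov method [11].

**Theorem 3** *Under Assumption 1, system (10) is stabilizable with rate function $\Theta(ct)$ for some $c>0$.*

*Proof.* With $a_0$ from (2), put $b=2a_0+2$ and $c=1/(8b)$. Let $R(t)=\Theta(ct+t_0)$, where $t_0$ is large, so that $\dot R=cF(R)$. Define
$$P_R=e^{b(R-D)_+},\qquad u=-1_\omega P_Rx,\qquad W=\langle P_Rx,x\rangle.$$
The operator $P_R-I$ has finite rank and is locally Lipschitz in $R$. The energy identity for (10) thus shows that $W$ is locally absolutely continuous and, almost everywhere,
$$\dot W\le b\dot RW-2\langle F(D)x,P_Rx\rangle-2\|1_\omega P_Rx\|^2.$$
The frequencies of $y=(P_R-I)x$ are at most $R$. By (2),
$$2\|1_\omega P_Rx\|^2\ge\|1_\omega y\|^2-2\|x\|^2\ge e^{-a_0R}\|y\|^2-2W.$$

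At a frequency $k\le R/2$, the weight $w=e^{b(R-k)}$ satisfies $e^{-a_0R}(w-1)^2\ge e^Rw/4$. At a frequency $k>R/2$, Lemma 3(i) gives $F(k)\ge F(R)/3$. Since $F$ is bounded below and $t_0$ is large,
$$\dot W\le b\dot RW-\tfrac12F(R)W=-3b\dot RW.$$
Hence $W\le Ce^{-3bR}\|x_0\|^2$. As $\|x\|^2\le W$ and $\|u\|^2\le e^{bR}W$, estimate (9) holds with $\theta(t)=\Theta(ct)$. Corollary 1 gives the claim for any smaller constant. ∎

### E. Stabilization with the optimal rate

For $\ell>0$ and $f\in\mathcal E$, put
$$[f]_\ell=\max_{|\xi|\le\ell}\ \max_{j\in\{0,2\}}\|1_\omega D^j\cos(\xi D)f\|.$$
Consider the following condition: there are $a\ge0$ and $C>0$ such that
$$\|e^{-aD}f\|\le C[f]_\ell\qquad\forall f\in\mathcal E.\tag{14}$$
This is observability of waves with an exponential loss in frequency. The size of the loss does not affect the rate, because $F(k)\tau(k)$ grows faster than $k$.

**Theorem 4** *Let Assumption 1 and condition (14) hold. Then (10) is stabilizable with rate function $\Theta(ct)$ for every $c\in(0,\pi/(2\ell))$.*

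*Proof.* By Corollary 1, it suffices to prove (9) with $\theta(t)=\Theta(ct)$ for every such $c$. Choose $\kappa$ with $2\ell/\pi<\kappa<1/c$. All constants below are uniform in $|\xi|\le\ell$ and $j\in\{0,2\}$.

*Step 1: a transmutation kernel.* Put
$$\Psi(\lambda)=z^j\cos(\xi z)e^{\kappa\lambda\tau(z)},\qquad z=Z(\lambda).$$
Let $R\ge R_0$ and $\operatorname{Re}\lambda=F(R)$. Lemma 3(i) gives $F(R)(\tau(|z|)-\tau(R))\le2\sqrt{R|z|}$. So by (11),
$$\ln|\Psi(\lambda)|\le\kappa F(R)\tau(R)+2\kappa\sqrt{R|z|}+(\ell-\kappa|\arg z|)|\operatorname{Im}z|+o(|z|).$$
When $|z|/R\to\infty$, we have $\cos\arg\lambda=F(R)/|\lambda|\to0$. The sum of the last three terms, divided by $|z|$, then tends to $\ell-\kappa\pi/2<0$, uniformly in $R$. When $|z|/R$ stays bounded, this sum is $O(R)$. Hence there are $\delta,C>0$, independent of $R$, such that
$$|\Psi(\lambda)|\le\exp\big(\kappa F(R)\tau(R)+CR-\delta|z|\big),\qquad\operatorname{Re}\lambda=F(R).\tag{15}$$

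Define the real smooth function
$$G(t)=\frac1{2\pi i}\int_{\operatorname{Re}\lambda=F(R)}e^{-t\lambda}\Psi(\lambda)\,d\lambda,\qquad t\in\mathbb R.$$
By (15) and Cauchy's theorem, it does not depend on $R$. For each $l\ge0$,
$$|G^{(l)}(t)|\le C_l\exp\big(F(R)(\kappa\tau(R)-t)+CR\big).$$
We use this with $R=R_0$ and, for large $t$, with $R=\Theta(ct)$. In the second case the exponent is $-(1/c-\kappa)F(R)\tau(R)+CR$, which is eventually at most $-2R$ by Lemma 3(i). Thus
$$|G(t)|\le Ce^{-\lambda_0t}\quad(t\in\mathbb R),\qquad|G^{(l)}(t)|\le C_le^{-2\theta(t)}\quad(t\ge0).\tag{16}$$
Fourier inversion gives
$$\int_{\mathbb R}G(t)e^{tF(k)}\,dt=k^j\cos(\xi k)e^{\kappa F(k)\tau(k)},\qquad k>R_0.\tag{17}$$

*Step 2: observation of high frequencies.* Let $R_1>R_0$ be so large that $F(R_1)\ge\lambda_0+1$ and $F(R_1)=\max_{[0,R_1]}F$. Let $\Pi$ be the projector onto frequencies above $R_1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ for $t\le0$ and $1$ for $t\ge1$.

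For $f\in\Pi\mathcal E$, put $q(t)=e^{tF(D)}f$. For $t\le1$ we have $\|q(t)\|\le e^{(\lambda_0+1)(t-1)}\|q(1)\|$. By (16),
$$\Big\|\int_{\mathbb R}(1-\chi)Gq\,dt\Big\|\le C\|q(1)\|.$$
Apply (14) to $e^{\kappa(F\tau)(D)}f$ and use (17). This gives
$$\big\|e^{\kappa(F\tau)(D)-aD}f\big\|\le C_1\max_{\xi,j}\Big\|\int_0^\infty\chi G\,1_\omega q\,dt\Big\|+C_1\|q(1)\|,$$
with $C_1$ independent of $R_1$.

By Lemma 3(i) and $\tau(k)\to\infty$, we have $\kappa F(k)\tau(k)-ak-F(k)\to\infty$. So $R_1$ can be fixed such that the left side is at least $(C_1+1)\|q(1)\|$. Therefore
$$\|q(1)\|\le C_1\max_{\xi,j}\Big\|\int_0^\infty\chi G\,1_\omega q\,dt\Big\|.\tag{18}$$

*Step 3: observation of all frequencies.* For $p_0\in\mathcal E$, put
$$p(t)=e^{tF(D)}p_0,\qquad\mathcal O=\int_0^\infty e^{-2\theta(t)}\|1_\omega p(t)\|\,dt.$$
Let $\Lambda$ be the minimal polynomial of $F(D)$ on the finite-dimensional range of $I-\Pi$. The function $q=\Lambda(d/dt)p=\Lambda(F(D))p$ has the form considered in Step 2. The remaining eigenvalues of $F(D)$ are separated from the roots of $\Lambda$, so $\|\Pi p(1)\|\le C\|q(1)\|$.

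In (18), move the derivatives onto $\chi G$ by integration by parts. There are no boundary terms, and (16) gives $\|\Pi p(1)\|\le C\mathcal O$.

For $t\le1$ we have $\|\Pi p(t)\|\le\|\Pi p(1)\|$. Lemma 2 then gives
$$\|(I-\Pi)p_0\|\le C\int_0^1\|1_\omega(I-\Pi)p(t)\|\,dt\le C\big(\mathcal O+\|\Pi p(1)\|\big).$$
Together these estimates yield
$$\|p_0\|\le C\int_0^\infty e^{-2\theta(t)}\|1_\omega e^{tF(D)}p_0\|\,dt,\qquad p_0\in\mathcal E.\tag{19}$$

*Step 4: the control and the state.* By (19), the map $e^{-2\theta}1_\omega p\mapsto-\langle x_0,p_0\rangle$ is a linear functional of norm at most $C\|x_0\|$ on a subspace of $L^1(0,\infty;X)$. The Hahn–Banach theorem gives a control with $\|u(t)\|\le Ce^{-2\theta(t)}\|x_0\|$ and
$$\langle x_0,p_0\rangle+\int_0^\infty\langle1_\omega u(s),e^{sF(D)}p_0\rangle\,ds=0,\qquad p_0\in\mathcal E.\tag{20}$$

Fix $t$, and let $\Pi_t$ be the spectral projector of $F(D)$ for the interval $(\theta'(t),\infty)$. Variation of constants and (20) give
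$$\begin{aligned}\Pi_tx(t)&=e^{-tF(D)}\Pi_tx_0+\int_0^te^{(s-t)F(D)}\Pi_t1_\omega u(s)\,ds,\\(I-\Pi_t)x(t)&=-\int_t^\infty e^{(s-t)F(D)}(I-\Pi_t)1_\omega u(s)\,ds.\end{aligned}$$
Each projected exponential here has norm at most $e^{(s-t)\theta'(t)}$, with $s=0$ for the first one. By convexity, this is at most $e^{\theta(s)-\theta(t)}$. Therefore
$$\|x(t)\|\le e^{-\theta(t)}\Big(e^{\theta(0)}\|x_0\|+\int_0^\infty e^{\theta(s)}\|u(s)\|\,ds\Big)\le Ce^{-\theta(t)}\|x_0\|.$$
This proves (9). ∎

Theorems 2 and 4 match whenever (14) holds for all $\ell>d_\omega$. The next proposition gives such geometries. In many of them, some rays never meet $\omega$.

**Proposition 1** *Condition (14) holds for every $\ell>d_\omega$ in each of the following cases:*

*G1) $M$ is a flat torus, and $M\setminus\omega$ is a finite disjoint union of embedded, centrally symmetric, compact convex bodies;*

*G2) $M=J\times N$ has the metric $ds^2+\gamma(s)^2g_N$, and $\omega=\omega_1\times N$. Here $J$ is a compact interval or a circle, $\gamma>0$ is smooth, and $N$ is a compact manifold without boundary or a point;*

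*G3) $M$ is a Euclidean ball or a round sphere of dimension $n\ge2$, and $\omega$ is invariant under the rotations that fix the center of the ball or a given pole of the sphere.*

*Proof.* Fix $b\in(d_\omega,\ell)$. Since the frequencies have a polynomial counting function, it suffices to prove
$$|\langle f,e\rangle|\le Ce^{Ck}[f]_\ell\tag{21}$$
for every element $e$ of some orthonormal eigenbasis, where $k$ is the frequency of $e$. Put $w(\xi)=\cos(\xi D)f$. By interior elliptic regularity, the $H^1$ norm of $w(\xi)$ on any fixed compact subset of $\omega\setminus\partial M$ is at most $C[f]_\ell$ for $|\xi|\le\ell$.

*A sideways energy estimate.* Let $\mu\ge1$ and $b'\le b$. Suppose $v(\xi,s)$ is smooth on $[-\ell,\ell]\times[0,b']$, satisfies $v=v_s=0$ at $s=0$, and obeys
$$|v_{ss}-v_{\xi\xi}|\le C(|v_s|+\mu^2|v|)+|g|.$$
Put
$$E(s)=\int_{|\xi|\le\ell-s}\big(|v_s|^2+|v_\xi|^2+\mu^2|v|^2\big)\,d\xi.$$
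The boundary terms in $E'$ are nonpositive, so $E'\le C\mu E+\int|g|^2d\xi$. Gronwall's lemma and the Sobolev inequality on $|\xi|\le\ell-b$ give
$$|v(0,s)|^2+E(s)\le Ce^{C\mu}\|g\|_{L^2}^2,\qquad0\le s\le b'.\tag{22}$$

*Case G1.* The nearest boundary point to the center of a body is at distance at most $d_\omega$. By convexity and symmetry, the body lies in a slab $|s|\le d_\omega$, in suitable orthogonal coordinates $(s,y)$. Choose a cutoff $\zeta$ equal to $1$ near the body, with support in a small embedded neighborhood inside $|s|<b$. Take these supports disjoint for different bodies.

Let $e$ be a plane wave of frequency $k$. In these coordinates it is a multiple of $e^{i(\eta_1s+\eta\cdot y)}$, with $|\eta|\le k$. The function
$$v(\xi,s)=\int\zeta w\,e^{-i\eta\cdot y}\,dy$$
satisfies $v_{\xi\xi}-v_{ss}+|\eta|^2v=g$. The source $g$ comes from the commutator $[\Delta,\zeta]w$, which has compact support in $\omega$. So $\|g\|_{L^2}\le C[f]_\ell$.

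Apply (22) from both sides of the slab, with $\mu=1+k$. This gives $|\langle\zeta f,e\rangle|\le Ce^{Ck}[f]_\ell$. The remainder $(1-\sum\zeta)f$ is supported in $\omega$, so (21) follows.

*Cases G2 and G3.* In case G3, polar coordinates give the form in G2 away from the poles. The center of the ball counts as a pole.

Let $Y$ run over an orthonormal eigenbasis of $-\Delta_N$, with eigenvalues $\mu_Y^2$. The space of functions $v(s)Y$ is invariant under $D$ and $1_\omega$, and $D\ge\mu_Y/\max\gamma$ on it. Projection onto this space does not increase $[f]_\ell$. It therefore suffices to prove
$$\|f\|\le Ce^{C\mu}[f]_\ell,\qquad\mu=1+\mu_Y,\tag{23}$$
for $f\in\mathcal E$ in this space, with $C$ independent of $Y$. For such $f$ we have $w=v(\xi,s)Y$, where
$$v_{\xi\xi}-v_{ss}-(n-1)\frac{\gamma'}{\gamma}v_s+\frac{\mu_Y^2}{\gamma^2}v=0.$$

By compactness, there are finitely many points $s_i$ in $\omega_1$, away from the boundary and the poles, such that every $s$ is at distance less than $(b+d_\omega)/2$ from one of them. Multiply $v$ by a cutoff that equals $1$ for $s\ge s_i$ and drops to $0$ within a short interval of $\omega_1$ to the left of $s_i$. The resulting source has norm at most $C[f]_\ell$. Apply (22), and repeat the argument in the opposite direction. We obtain
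$$|v(0,s)|^2+\int_{|\xi|\le\ell-b}\big(|v_s|^2+|v|^2\big)\,d\xi\le C_\delta e^{C_\delta\mu}[f]_\ell^2\tag{24}$$
for all $s$ at distance at least $\delta>0$ from the poles. In case G2 there are no poles, and (23) is proved.

In case G3, let $s$ be the distance to a pole. Let $\tilde w=\zeta(s)w$, where $\zeta=1$ for $s\le\delta$ and $\zeta=0$ for $s\ge2\delta$. On the time interval $|\xi|\le\ell-b$, estimate (24) bounds the $L^2$ norm of $g=\tilde w_{\xi\xi}-\Delta\tilde w$ by $C_\delta e^{C_\delta\mu}[f]_\ell$. Put
$$W=\frac12\int_M\big(\tilde w_\xi^2+|\nabla\tilde w|^2\big),\qquad\Gamma=\int_M\tilde w_\xi\Big(s\tilde w_s+\frac{n-1}2\tilde w\Big).$$
On the support of $\tilde w$, the Hessian of $s^2/2$ equals the metric up to $O(\delta^2)$. For small $\delta$, integration by parts and Poincaré's inequality give
$$\Gamma'\le-\tfrac14W+C\|g(\xi)\|^2,\qquad|\Gamma|\le C\delta W,$$
with $C$ independent of $\delta$ and $Y$. The energy inequality gives $\max W\le2\min W+C\|g\|_{L^2}^2$.

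Fix $\delta$ small compared with $\ell-b$, and integrate the inequality for $\Gamma'$. The boundary terms are absorbed, and $\max W\le C\|g\|_{L^2}^2$. By Poincaré's inequality, this bounds $\|\zeta f\|$. Together with (24), it proves (23). ∎

**Remark 1** Suppose $M$ has no boundary and every geodesic segment of length $2\ell$ meets $\omega$. Then the inequality $\|f\|^2\le C\int_{-\ell}^{\ell}\|1_\omega\cos(\xi D)f\|^2d\xi$ of [24] gives (14). Theorem 4 thus also provides an explicit rate for such regions without any symmetry.

### F. The exact degree and rate

Let $c_*$ be the supremum of the numbers $c>0$ for which (10) is stabilizable with rate function $\Theta(ct)$. The main result collects the preceding bounds.

**Theorem 5** *Let Assumption 1 hold, and let $\omega$ be a nonempty, non-dense, open subset of $M$. Then*
$$0<c_*\le\frac{\pi}{2d_\omega}.$$
*In cases G1–G3, which include every such region of an interval or a circle,*
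$$c_*=\frac{\pi}{2d_\omega}.$$

*Proof.* Theorem 3 gives $c_*>0$. A feedback as in Definition 1 produces a bounded control from every initial state. Since $L^2(M)$ is not meagre in itself, Theorem 2 gives the upper bound. Theorem 4 and Proposition 1 give the equality. ∎

**Corollary 3** *Let $r\ge1$, and let $F$ be continuous on $[0,\infty)$ with*
$$F(k)=k\prod_{i=1}^{r-1}\ln_ik\qquad\text{for large }k.$$
*Then (10) is hyperexponentially stabilizable with degree $r$ and rate $\alpha$ if $\alpha_0<c_*$, and it is not if $\alpha_0>c_*$. No regular feedback stabilizes it with degree $r+1$ or in finite time. In cases G1–G3, the threshold for $\alpha_0$ is $\pi/(2d_\omega)$ for every $r$.*

*Proof.* Assumption 1 holds with the principal branches of the logarithms. We have $\tau(k)=\ln_rk-\ln_rk_0$, so $\Theta(t)=\exp_r(t+\ln_rk_0)$. By (3), if $0<c<\alpha_0<c'$, then
$$\Theta(ct)\le\rho_{r,\alpha}(t)\le\Theta(c't)$$
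for large $t$. The statements on degree $r$ now follow from Theorem 5.

Convergence with degree $r+1$, or in finite time, implies $\|x(t)\|=O(e^{-\Theta(ct)})$ for every $c$. By Theorem 2, bounded controls achieve this only from a meagre set of initial states. ∎

**Example 1** Consider $\dot x=-\sqrt{-\Delta}\,x+\mu x+1_\omega u$ on $(0,1)$, with $\omega=(a,b)$, $0<a<b<1$, and any real $\mu$. Here $F(k)=k-\mu$ and $\Theta(t)=\mu+(k_0-\mu)e^t$. The best degree is one, and
$$c_*=\frac{\pi}{2\max\{a,\,1-b\}}.$$
The reaction term can create any number of unstable modes without changing this value.

**Example 2** Let $M$ be the unit disk, let $\omega$ be the concentric disk of radius $\epsilon<1$, and let $F(k)=k\ln k$ for large $k$. A regular feedback gives the decay $\exp(-\exp(e^{ct}))$ for every positive
$$c<\frac{\pi}{2(1-\epsilon)},$$
and none gives it when $c$ exceeds this value. The threshold stays above $\pi/2$, however small the actuator is.

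## V. Conclusions

For quasi-contractive linear plants with bounded input operators, an ILF construction realizes every attainable open-loop envelope by a continuous static feedback. For the diffusion systems of Assumption 1, the dissipation law fixes the best decay profile through $\Theta'=F(\Theta)$. Each degree of hyperexponential stability is thereby the exact limit of some plant. In geometries G1–G3, the optimal rate within that degree is $\pi/(2d_\omega)$.

Three questions remain open: the value of $c_*$ for a general control region, attainability of the endpoint $c=c_*$, and the design of a directly computable feedback with the optimal rate. The feedback constructed here uses the full state and is defined through a partition of unity.
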